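# How Long a Cell Needs to Learn Its Stable Channel: A Volume-Growth Law for Interference Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider cells that learn a generalized Gale–Shapley allocation of $S$ restless Markovian channels over an interference graph. A cell's stable channel can depend on rates that only distant cells observe, and we ask what this costs the cell. Let $\Delta$ be the margin of the stable allocation, $\tau$ the mixing time, and $V(r)$ the size of the largest ball of radius $r$. For every connected graph of maximum degree below $S/4$, small $\Delta$, and $t\ge S^2/\Delta^2$, the minimax number of slots in which a cell does not hold its stable channel is, up to universal constants,

$$\min\Big\{t,\ \frac{S\log(t\Delta^2)+(S+\tau)\log\big(S\,V(1/\Delta)\big)}{\Delta^2}\Big\}.$$

The lower bound holds for centralized policies. The upper bound uses only messages between neighbors and needs neither $\Delta$ nor the horizon. The topology thus contributes order $\Delta^{-2}\log(1/\Delta)$ on large grids and order $\Delta^{-3}$ on large regular trees and expanders. For fixed $S$, the same law governs individual regret on every such graph that is not complete.

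**Index Terms.** Spectrum sharing, stable matching, interference graphs, restless bandits, minimax regret.

## I. Introduction

Spatial reuse lets a small set of channels serve an arbitrarily large wireless network. Stable matching is an established rule for assigning channels within one collision domain [3], [4], and Ben Ami and Cohen [2] extended it to interference graphs. Didi and Cohen [1] showed that this allocation can be learned with logarithmic regret when the rates are unknown restless Markov chains. Their algorithm, SMILE, changes phase on a signal shared by all cells, and its guarantee concerns the sum rate.

In this work we take the viewpoint of one cell. Stability is a condition on neighbors, yet the stable allocation is not determined locally. A cell that changes channel may evict a neighbor, which evicts another, and so on. How long must a cell then wait for its own stable channel, and which property of the graph decides this?

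In one-to-one markets, order $S\Delta^{-2}\log t$ slots suffice [7], [8]. Since all cells sample in parallel, one might expect the same bound in any network of bounded degree. We show that it fails, and we find the missing term. A chain of evictions can travel about $1/\Delta$ hops. A cell must therefore wait for the least fortunate of about $V(1/\Delta)$ statistical tests, and no amount of cooperation avoids this.

### A. Main Results

**1) A minimax law for every graph:** We determine the time that the worst cell spends without its stable channel, jointly in the graph, the number of channels, the margin, the mixing time and the horizon (Theorems 1 and 2). The graph enters only through $\log V(1/\Delta)$. The mixing time multiplies this quantity but does not multiply $\log t$.

**2) A local algorithm that attains the law:** Growth-calibrated Request-driven INference (GRIN) uses no network-wide signal. For bounded degree, its per-cell guarantee is uniform in the number $L$ of cells. Its sum regret is then linear in $L$, whereas the bound of [1] contains a term quadratic in $L$. Its bound also does not involve the sizes of the state spaces or the smallest stationary probability.

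**3) A cubic dependence on the gap:** On graphs of exponential growth, some cell must incur regret of order $\Delta^{-3}$, even with i.i.d. rates and degree three. On regular graphs of large girth, the average cell spends that long without its stable channel (Theorem 3).

### B. Other Related Work

Individual stable regret was introduced in [5]. Lower bounds of order $\Delta^{-2}\log t$ appear in [6], and upper bounds for general markets in [7]. Basu [8] counts unstable rounds and certifies a matching from partial rankings under a refined gap. Our performance measure and allocation test are local counterparts of those ideas. Xu et al. [9] find the attainable coefficients of $\log t$ in serial dictatorships. These works treat one-to-one markets, and a coefficient of $\log t$ cannot detect the volume term. To our knowledge, that term and the cubic rate are new.

Several of our tools are known. Exact stable matching is nonlocal even with known preferences [10]. Our allocation phase adds a tolerance to the parallel greedy independent-set procedure, for which see [11]. Spacing the samples of a restless arm to weaken their dependence appears in [12], and the median-of-means estimator is classical. The need to repeat noisy measurements a logarithmic number of times is a theme of noisy computation [13], [14]. Here that obstruction must be realized by a stable allocation on a prescribed graph, with one observation per cell per slot.

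## II. Network Model and Problem Statement

### A. Network Model

The $L\ge2$ cells are the vertices of a connected graph $G$ of maximum degree $D$. There are $S>D$ channels. Each cell–channel *pair* $v=(\ell,s)$ has a rate $r_v(t)\in[0,1]$ with stationary mean $\mu_v$. The rates are independent, irreducible, aperiodic finite Markov chains with arbitrary initial laws, and they evolve in every slot.

We assume mixing time at most $\tau\in\mathbb N$: any two rows of each $\tau$-step transition matrix are within total variation distance $1/2$. This distance is submultiplicative, so

$$\big|\mathbb E[r_v(t+n)\mid r_v(t)]-\mu_v\big|\le 2^{-\lfloor n/\tau\rfloor}.\tag{1}$$

In each slot, a cell accesses at most one channel and, as in [1], observes its state. Its earning $x_\ell(t)$ is that rate if no neighbor accesses the same channel, and is zero otherwise.

### B. Notation

Let $B(\ell,r)$ be the set of cells within distance $r$ of $\ell$, and let $V(r)=\max_\ell|B(\ell,r)|$. For integers $a,b\ge0$,

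$$V(a+b)\le V(a)V(b).\tag{2}$$

The letters $c,C$ denote positive universal constants, which may change between lines. We write

$$\Phi(t)=\frac{S\log(2+t\Delta^2)+(S+\tau)\log\big(S\,V(1/\Delta)\big)}{\Delta^2}.$$

### C. Stable Multi-Matching Formulation

Two distinct pairs *conflict* if they have the same cell, or have the same channel and neighboring cells. An allocation $P$ is a conflict-free set containing one pair $(\ell,P(\ell))$ for each cell. It is *stable* [1], [2] if, whenever $\mu_{\ell,s}>\mu_{\ell,P(\ell)}$, some neighbor $q$ of $\ell$ has $P(q)=s$ and $\mu_{q,s}>\mu_{\ell,s}$.

**Definition 1.** An allocation $P^*$ has *margin* $\Delta\in(0,1]$ if every pair $v\notin P^*$ conflicts with some $w\in P^*$ satisfying $\mu_w\ge\mu_v+\Delta$. We call $w$ a *witness* for $v$.

Such an allocation is stable, and it is the only stable one. Indeed, let $P\neq P^*$ be stable. Every pair of $P^*\setminus P$ conflicts with a pair of $P\setminus P^*$ of at least the same mean. Every pair of $P\setminus P^*$ has a witness in $P^*\setminus P$ of larger mean. The symmetric difference would then have no pair of largest mean.

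Since $S>D$, the greedy procedure of [2] gives an allocation with positive margin whenever conflicting pairs have distinct means. This margin is at least the smallest difference between conflicting pairs.

### D. Objective

Cell $\ell$ is *displaced* in a slot unless it accesses $P^*(\ell)$ without collision. Let $U_\ell(t)$ be its expected number of displaced slots up to time $t$. Its regret is

$$R_\ell(t)=t\mu_{\ell,P^*(\ell)}-\mathbb E\sum_{n\le t}x_\ell(n).$$

The regret studied in [1] is $\sum_\ell R_\ell(t)$. Since $x_\ell(n)\ge r_{\ell,P^*(\ell)}(n)-\mathbf 1\{\ell\text{ is displaced in slot }n\}$, inequality (1) gives

$$R_\ell(t)\le U_\ell(t)+2\tau.\tag{3}$$

Fix $G,S,\tau,\Delta$. An *instance* is a family of chains with mixing time at most $\tau$ that admits an allocation of margin $\Delta$. Define

$$U^*(t)=\inf_{\text{policies}}\ \sup_{\text{instances}}\ \max_\ell U_\ell(t).$$

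Define $R^*(t)$ and $\bar U^*(t)$ in the same way from $\max_\ell R_\ell(t)$ and $L^{-1}\sum_\ell U_\ell(t)$. The infimum includes randomized centralized policies that know $G,\tau,\Delta,t$ and see all past observations.

## III. The GRIN Algorithm

Each cell knows $S$, $\tau$, the function $V$, and the slot number. Time is divided into *frames* of $F=S+\tau$ slots. Once per frame, a cell may send a control message to its neighbors.

GRIN works at accuracy levels $j=1,2,\ldots$, with parameters

$$\epsilon_j=2^{-j},\qquad \rho_j=2^{j+1},\qquad A_j=\lceil\log_2(S\,V(\rho_j))\rceil,\qquad b_j=48\cdot4^j,$$

$$k_j=\lceil\log_2(2^{11}4^jA_j)\rceil,\qquad n_{j,k}=4A_j+2(k-k_j).$$

Epoch $k=0,1,\ldots$ lasts $2^k$ frames. It contains one *stage* for each $j$ with $k_j\le k$, in increasing order of $j$. Every cell begins the epoch *pending* and remains so until it decides on a channel. A stage consists of a request phase, an exploration phase and an allocation phase.

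### A. The Request Phase

Pending cells raise a flag, which is forwarded for $\rho_j$ frames. The cells within distance $\rho_j$ of a pending cell thereby become *active* for this stage.

### B. The Exploration Phase

In a *sweep*, a cell accesses channels $1,\ldots,S$ in the first $S$ slots of a frame. A *level-$j$ block* consists of sweeps in $b_j$ consecutive frames, and it yields one empirical mean per channel. Blocks are kept across epochs.

This phase lasts $b_jn_{j,k}$ frames. An active cell collects level-$j$ blocks only until it owns $n_{j,k}$ of them. Its estimate $\hat\mu_v$ is the lower median of these block means.

### C. The Access Phase (Allocation)

Active neighbors exchange estimates, and all pairs of active cells are initially *live*. The following round is repeated $2^j$ times:

1. A live pair $v$ is *accepted* if $\hat\mu_v>\hat\mu_w+2\epsilon_j$ for every live pair $w$ that conflicts with it.
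2. Every pair that conflicts with an accepted pair ceases to be live.

Two conflicting pairs cannot both be accepted. A pending cell with an accepted pair decides on that pair's channel. The phase takes $\rho_j+1$ frames.

### D. The Stable Spectrum Sharing Phase (Exploitation)

In every slot outside its own sweeps, a cell transmits on its *operating channel*, initially channel 1. At the end of an epoch, each cell that has decided makes its decision the operating channel.

The stages fit in the epoch. With $i=k-k_j$, stage $j$ takes at most

$$2b_jn_{j,k}\le384\cdot4^jA_j(1+i)\le\tfrac14(1+i)2^{k-i}$$

frames. The $k_j$ are strictly increasing and $\sum_{i\ge0}(1+i)2^{-i}=4$, so the total is at most $2^k$.

## IV. Theoretical Regret Analysis

**Theorem 1.** *On every instance, GRIN satisfies, for all cells $\ell$ and all $t\ge1$,*

$$U_\ell(t)\le C\,\Phi(t),\qquad R_\ell(t)\le C\,\Phi(t).$$

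**Theorem 2.** *Let $S>4D$, $\Delta\le1/64$ and $t\ge S^2/\Delta^2$. Then*

$$c\min\{t,\Phi(t)\}\le U^*(t)\le C\min\{t,\Phi(t)\}.$$

*If $G$ is not complete, then also*

$$R^*(t)\ge c\min\Big\{t,\ \frac{\log(t\Delta^2)+\tau\log(S\,V(1/\Delta))}{\Delta^2}\Big\}.$$

The bounds on $R^*$ match within a factor $O(S)$. For a fixed number of channels they are therefore tight in $G$, $\tau$, $\Delta$ and $t$. The next result shows that the volume term can affect a constant fraction of the network at once.

**Theorem 3.** *Let $G$ be triangle-free, $S>4D^2$ and $\Delta\le1/64$. Suppose that every ball of radius $1/(32\Delta)$ has at least $W\ge S^4$ cells. Then, for all $t\ge1$,*

$$\bar U^*(t)\ge c\min\Big\{t,\ \frac{(S+\tau)\log W}{\Delta^2}\Big\}.$$

All three theorems are proved in the Appendix. We have not optimized the constants.

## V. Examples

To see where the radius $1/\Delta$ comes from, take a path of cells $0,\ldots,n$ with $n\le1/(4\Delta)$, and three channels indexed modulo 3. Give cell $u$ mean $\frac12+2u\Delta$ on channel $u$, mean $\frac12+(2u-1)\Delta$ on channel $u-1$, and mean zero on the third channel. Every cell obtains its best channel. Now lower the best mean of cell $n$ by $2\Delta$. That cell evicts cell $n-1$, and the evictions continue to cell 0. Both allocations have margin $\Delta$.

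For fixed $S$ and $\tau$, the volume term has the following orders.

| Interference graph | Order of the volume term |
|---|---|
| One collision domain | $\Delta^{-2}$ |
| Path, grid or hexagonal layout | $\Delta^{-2}\log\min\{L,1/\Delta\}$ |
| Complete binary tree or bounded-degree expander | $\Delta^{-2}\min\{\log L,1/\Delta\}$ |

On an expander the cost grows with $\log L$ until $L$ is exponential in $1/\Delta$, and then it saturates at $\Delta^{-3}$.

For instance, take a complete binary tree of depth at least $1/\Delta$, with 13 channels, $\tau=1$ and small $\Delta$. By Theorem 2, every policy has an instance on which some cell has linear regret at $t=\lceil\Delta^{-3}\rceil$. Hence no individual regret bound of the form $f(S,D,\tau)\Delta^{-2}\log t$ holds on all graphs.

## VI. Conclusion

The cost to a cell of learning its stable channel is set by the volume of the interference graph at radius $1/\Delta$. Messages between neighbors achieve the same order as a central controller. Our lower bounds do not cover $D<S\le4D$, and the exact dependence of $R^*$ on $S$ remains open. We claim no lower bound for the sum regret, in which the gains of some cells can offset the losses of others.

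## VII. Appendix

### A. Proof of Theorem 1

Let $J=\lceil\log_2(10/\Delta)\rceil$ and $\eta_j=\max\{\epsilon_j,\epsilon_J\}$. Then $\epsilon_J\le\Delta/10$ and $\rho_J\le40/\Delta$. By (2),

$$4^J\le C\Delta^{-2},\qquad A_J\le C\log(S\,V(1/\Delta)),\qquad 2\le A_j\le A_{j+1}\le2A_j.\tag{4}$$

**Lemma 1.** *Suppose that cell $q$ is pending at the start of stage $j$, and that all estimates in $B(q,\rho_j)$ at this stage have error at most $\eta_j$. Then $q$ can decide only on $P^*(q)$ in this stage. If $j\ge J$, it does decide.*

*Proof.* All cells of the ball are active. One round carries information at most two hops, so the outcome at $q$ depends only on this ball. We may therefore assume that all cells of $G$ are active and all errors are at most $\eta_j$.

We show by induction on rounds that only pairs of $P^*$ are accepted. While this holds, all pairs of $P^*$ stay live. Accepting $v\notin P^*$ would require $\hat\mu_v>\hat\mu_w+2\epsilon_j$ for its witness $w$, and hence $2\eta_j>\Delta+2\epsilon_j$. This contradicts $\eta_j\le\epsilon_j+\Delta/10$.

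Now let $j\ge J$, so that $2\eta_j+2\epsilon_j<\Delta/2$. We claim that every $w\in P^*$ with $\mu_w>1-i\Delta/2$ is accepted by round $i$. This is vacuous for $i=0$. For the induction step, let $v$ conflict with $w$, so that $v\notin P^*$.

- If $\mu_v\le\mu_w-\Delta/2$, then $\hat\mu_w>\hat\mu_v+2\epsilon_j$.
- Otherwise, a witness for $v$ has mean above $\mu_w+\Delta/2>1-(i-1)\Delta/2$. It was accepted by round $i-1$, so $v$ is no longer live.

Thus $w$ is accepted. Since $2^j>2/\Delta$, all of $P^*$ is accepted within the phase. ∎

Fix a cell $\ell$. Let $E_{j,k}$ be the event that, in stage $j$ of epoch $k$, some active cell in $B(\ell,3\rho_j)$ has an estimate with error above $\eta_j$.

**Lemma 2.** *With $y_j=\eta_j/\epsilon_j\ge1$, we have $\Pr(E_{j,k})\le2^{-A_j}\,4^{-(k-k_j)}\,y_j^{-8}$.*

*Proof.* Fix a pair $v$ and condition on the history of all chains at the start of one of its level-$j$ blocks. Its samples $Y_1,\ldots,Y_{b_j}$ are $F\ge\tau$ slots apart. By (1), the conditional mean of $(Y_a-\mu_v)(Y_{a'}-\mu_v)$ is at most $2^{-|a-a'|}$. The block mean therefore has conditional mean square error at most $3/b_j$. Its error exceeds $\eta_j$ with conditional probability at most $3/(b_j\eta_j^2)=(4y_j)^{-2}$.

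If the median of the first $n=n_{j,k}$ blocks has error above $\eta_j$, then so do at least $n/2$ of these blocks. Count blocks that are never collected as accurate. Successive conditioning and a union bound over subsets bound the probability by $2^n(4y_j)^{-n}=(2y_j)^{-n}$.

By (2), the ball contains at most $S\,V(\rho_j)^3\le2^{3A_j}$ pairs. A union bound over them, with $n=4A_j+2(k-k_j)\ge8$, proves the lemma. ∎

*Cost of exploration.* Let $k(t)\le\log_2t$ be the epoch containing slot $t$. Since $k_j\ge2j$ and $4^{-J}\le\Delta^2$,

$$k(t)-k_j\le\log_2(2+t\Delta^2)+2(J-j).$$

By time $t$, cell $\ell$ makes at most $b_jn_{j,k(t)}$ sweeps at level $j$ if $k_j\le k(t)$, and none otherwise. The levels $j\le J$ thus account for at most $C4^J\big(A_J+\log(2+t\Delta^2)\big)$ sweeps.

Now let $j\ge J$. If $\ell$ is active in stage $j+1$ of epoch $k$, then some cell within distance $2\rho_j$ is still pending after stage $j$. By Lemma 1, $E_{j,k}$ has occurred. By Lemma 2 and (4), the expected number of sweeps at all levels above $J$ is at most

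$$\sum_{j\ge J}\sum_{k\ge k_{j+1}}b_{j+1}n_{j+1,k}\Pr(E_{j,k})\le C\sum_{j\ge J}4^j\,2^{-8(j-J)}\sum_{i\ge0}(A_j+i)2^{-A_j}4^{-i}\le C4^J.$$

These bounds hold for every cell. A sweep by $\ell$ displaces it in at most $S$ slots, and a sweep by a neighbor displaces it in at most one. Since $D<S$, exploration contributes at most $CS4^J\big(A_J+\log(2+t\Delta^2)\big)$ to $U_\ell(t)$.

*Cost of wrong operating channels.* Any other displacement requires $\ell$ or a neighbor to have a wrong operating channel. Let $k\ge k_J$. If none of $E_{1,k},\ldots,E_{J,k}$ occurs, Lemma 1 shows that all these cells operate on their stable channels in epoch $k+1$. By Lemma 2, this fails with probability at most $2\cdot4^{-(k-k_J)}$. Charging epochs $0,\ldots,k_J$ in full, we get a contribution of at most

$$2^{k_J+1}F+\sum_{k\ge k_J}2^{k+1}F\cdot2\cdot4^{-(k-k_J)}=10\cdot2^{k_J}F\le C(S+\tau)4^JA_J.$$

Adding the two costs and using (4) and (3) proves Theorem 1. ∎

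### B. A Family of Hard Instances

From now on, $\Delta\le1/64$ and $\rho=\lfloor1/(32\Delta)\rfloor\ge2$.

*Trees.* Take vertex-disjoint rooted subtrees of $G$, each of depth at most $4\rho$. Write $p(u)$ for the parent of a non-root tree cell $u$. Each branch at a root is declared to consist either of *relays* or of *followers*. Relays will carry an eviction toward the root, and followers will react when the root moves.

Let $G'$ be a graph on the cells that contains the edges of $G$ and the edges

$$\{p(u),x\}\quad\text{for every non-root tree cell }u\text{ and every neighbor }x\ne p(u)\text{ of }u.\tag{5}$$

The word "neighbor" always refers to $G$.

*Channels.* Split the channels into $K\ge1$ *reserve* channels and more than $2D+1$ *base* channels. Suppose that $h$ is a proper coloring of $G'$ by base channels. We call $h(u)$ the *home* of $u$.

A non-root tree cell has the *second channel* $g(u)=h(p(u))$. For each root $o$ in turn, choose a base channel $g(o)$ different from $h(o)$ and from the homes and already defined second channels of its neighbors. This excludes at most $2D+1$ channels.

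*Inputs.* In each tree select $m\ge1$ relays, called *inputs*. Each input must have at most one child, and the set of all inputs must be independent in $G'$. Replace the home of each input by an arbitrary reserve channel, and update its child's second channel accordingly. The coloring stays proper, and the conditions on $g(o)$ still hold.

*Means.* For a tree cell at depth $d$, and for the remaining cells, the means are as follows.

| Cell | Home | Second channel | Other channels |
|---|---|---|---|
| Relay | $\frac12+2d\Delta$ | $\frac12+(2d-1)\Delta$ | $\frac12+(2d-2)\Delta$ |
| Root | $\frac12$ | $\frac18$ | $0$ |
| Follower | $\frac12-2d\Delta$, or $\frac18$ if childless | $\frac12-(2d-1)\Delta$ | $0$ |
| Outside the trees | $\frac12$ | none | $0$ |

Note that $2d\Delta\le1/4$. To *erase* an input $i$ is to lower the means of $i$ and of its child, if it has one, on channel $h(i)$ to their values in the last column. After erasure, no mean depends on $h(i)$.

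Suppose that at most one input is erased in each tree. In a tree with an erased input, the *movers* are all followers and all cells on the path from that input to the root, endpoints included. Other trees have no movers.

**Lemma 3.** *Assume that neighboring non-root movers have different second channels. Assign each mover its second channel and every other cell its home. This is an allocation of margin $\Delta$.*

*Proof.* Two non-movers do not collide, because $h$ is proper. A non-root mover $u$ does not collide with a non-moving neighbor $x$: the parent $p(u)$ moves, so $x\ne p(u)$, and (5) gives $h(x)\ne g(u)$. A moving root collides with no one, by the choice of $g(o)$. The remaining case is the assumption.

By the table, every unassigned pair has mean at least $\Delta$ below the assigned pair of the same cell, with two exceptions.

- The second channel of a non-moving follower. Its parent occupies that channel with a mean larger by $\Delta$.
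- The home of a proper ancestor of an erased input. Its child on the path occupies that channel with a mean larger by $\Delta$.

Thus every unassigned pair has a witness. ∎

*Dynamics.* All rates of non-relays are constant. The rates of relays take values in $\{0,1\}$, and we use two versions. In the *fast* version, each rate is drawn afresh from $\mathrm{Bernoulli}(\mu_v)$ in every slot. In the *slow* version, it is drawn in slot 1, and in each later slot it is redrawn with probability $1/\tau$ and otherwise kept. Both have mixing time at most $\tau$, since $(1-1/\tau)^\tau<1/2$.

All relay means lie in $[1/2,3/4]$. For $a,b$ in this interval with $|a-b|\le2\Delta$, the Bernoulli divergence satisfies

$$\mathrm{kl}(a,b)\le\frac{(a-b)^2}{b(1-b)}\le22\Delta^2.\tag{6}$$

### C. An Erasure Is Hard to Detect

**Lemma 4.** *Let the probability laws $Q_1,\ldots,Q_m$ have positive densities $\Lambda_i$ with respect to a probability law $Q$. Suppose that $\mathbb E_Q[\Lambda_i\Lambda_j]=1$ for $i\ne j$, and that $\mathrm{KL}(Q_i\|Q)\le\frac14\log(2m)$ for all $i$. Then every statistic $f\in[0,1]$ satisfies*

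$$\mathbb E_Qf+\frac1m\sum_i\mathbb E_{Q_i}(1-f)\ge\frac1{240}.$$

*Proof.* Let $\bar\Lambda=m^{-1}\sum_i\Lambda_i$. The left side is at least

$$\mathbb E_Q\min\{1,\bar\Lambda\}=\frac1m\sum_i\mathbb E_{Q_i}\min\{1,1/\bar\Lambda\}.$$

Since $x\log(1/x)\le1$, we have $\mathbb E_{Q_i}(\log\Lambda_i)^+\le\frac14\log(2m)+1$. Markov's inequality gives $Q_i(\Lambda_i>2me^4)\le1/4$. Also $\mathbb E_{Q_i}\Lambda_j=1$ for $j\ne i$, so $Q_i(m^{-1}\sum_{j\ne i}\Lambda_j>4)\le1/4$. Hence $\bar\Lambda\le2e^4+4<120$ with $Q_i$-probability at least $1/2$. ∎

Fix a policy and one tree, with inputs numbered $1,\ldots,m$. Fix the homes and erasures in all other trees. Let $\mathbb P_0$ be the law of the process when the homes of these $m$ inputs are independent uniform reserve channels and none is erased. Let $\mathbb P_i$ be the corresponding law with input $i$ erased.

**Lemma 5.** *Let $f\in[0,1]$ be a function of the actions in the first $T$ slots. Then*

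$$\mathbb E_0f+\frac1m\sum_{i=1}^m\mathbb E_i(1-f)\ge\frac1{240}\tag{7}$$

*in the fast version if $T\le T_{\rm f}$, and in the slow version if $T\le T_{\rm s}$, where*

$$T_{\rm f}=\frac{K\log(2m)}{352\Delta^2},\qquad T_{\rm s}=\frac{\tau\log(2\max\{m,K\})}{352\Delta^2}.$$

*Proof.* In the fast version, let the data be the policy's random seed and its observations up to slot $T$. In the slow version, let the data be the seed together with all drawing times and drawn values of all chains up to slot $T$. In both cases the data determine $f$.

Take as reference the law of the data when all $m$ inputs are erased. This law need not come from an instance of margin $\Delta$. For a reserve channel $s$, consider the draws in the data that belong to input $i$ or its child on channel $s$. Let $Z_{i,s}>0$ be the product of their likelihood ratios for "$h(i)=s$" against "$i$ is erased". Put $\bar Z_i=K^{-1}\sum_sZ_{i,s}$.

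Different inputs involve different pairs, and their homes are independent. Thus $\mathbb P_0$ has density $\prod_j\bar Z_j$ with respect to the reference, and erasing an input deletes its factor. Consequently

$$\Lambda_i=\frac{d\mathbb P_i}{d\mathbb P_0}=\frac1{\bar Z_i}.$$

For $i\ne j$, the measure $\Lambda_i\Lambda_j\,d\mathbb P_0$ is the law with both inputs erased. Hence $\mathbb E_0[\Lambda_i\Lambda_j]=1$.

Let $N_i$ count the draws in the data that belong to $i$ or its child on reserve channels. Jensen's inequality and (6) give

$$\mathrm{KL}(\mathbb P_i\|\mathbb P_0)=\mathbb E_i[-\log\bar Z_i]\le\frac1K\sum_s\mathbb E_i[-\log Z_{i,s}]\le\frac{22\Delta^2\,\mathbb E_iN_i}{K}.$$

In the fast version $N_i\le2T$, so Lemma 4 applies for $T\le T_{\rm f}$.

In the slow version $\mathbb E_iN_i\le2K(1+T/\tau)$. Since $44\Delta^2\le\frac18\log2$, for $T\le T_{\rm s}$ the divergence is at most

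$$44\Delta^2(1+T/\tau)\le\tfrac14\log(2\max\{m,K\}).\tag{8}$$

If $m\ge K$, Lemma 4 applies again.

If $K>m$, fix $i$ and take $Q=\mathbb P_i$, with the $K$ alternatives $\mathbb P_0(\,\cdot\mid h(i)=s)$. Their average is $\mathbb P_0$. Their densities $Z_{i,s}$ are independent under $Q$, and by (6) each has divergence from $Q$ at most the left side of (8). Lemma 4, applied to $1-f$, gives $\mathbb E_i(1-f)+\mathbb E_0f\ge1/240$. Averaging over $i$ proves (7). ∎

Both $T_{\rm f}$ and $T_{\rm s}$ exceed 1, so rounding them down loses at most a factor of two.

### D. Proof of Theorem 2

The upper bound follows from Theorem 1 and $U_\ell(t)\le t$. For the lower bounds, use $3D+1$ base channels, so that $K=S-3D-1\ge S/5$.

*Choice of the tree.* Suppose first that $G$ is not complete. Choose a cell $z$ with $|B(z,\rho)|=V(\rho)$ that is not adjacent to all other cells. This is possible: if some cell is adjacent to all others, then every ball of radius $\rho\ge2$ is the whole graph.

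In a breadth-first tree of $B(z,\rho)$ from $z$, let $a$ be a cell at depth two with the largest subtree. If this subtree has $n_a$ cells, then

$$V(\rho)\le1+D+D^2n_a\le3D^2n_a.$$

Let $o$ be the parent of $a$. We use a single tree with root $o$, with the subtree of $a$ as its relays, and with $z$ as its only follower. The movers always form a shortest path ending at $z$, so only consecutive movers are neighbors. If $x=p(u)$ is not the root, then $g(u)=h(x)\ne h(p(x))=g(x)$. The assumption of Lemma 3 therefore holds.

If $G$ is complete, take a root $o$, one relay $a$, and no follower. The assumption of Lemma 3 is vacuous, and the displayed bound holds with $n_a=1$.

*Choice of homes and inputs.* Let $G'$ have only the edges of $G$ and those in (5). Charge each edge in (5) to its endpoint $x$. A cell is charged at most $D$ times, so any set $X$ of cells spans at most $\frac32D|X|$ edges of $G'$. Every subgraph of $G'$ thus has a vertex of degree at most $3D$, and $G'$ has a proper coloring with $3D+1$ colors.

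At least half of the relays have at most one child. Take the largest color class among them as the inputs. Then

$$m\ge\frac{n_a}{2(3D+1)}\ge\frac{V(\rho)}{S^3}.$$

Since $1/\Delta\le64\rho$, inequality (2) yields

$$\log(S\,V(1/\Delta))\le64\log m+193\log S.\tag{9}$$

*The volume term.* Let $T=\min\{t,\lfloor\max\{T_{\rm f},T_{\rm s}\}\rfloor\}$, and use the version of the dynamics that attains the maximum.

The stable channel of $o$ is $h(o)$ exactly when no input is erased. Apply (7) to the fraction of the first $T$ slots in which $o$ does not access $h(o)$. It shows that $U_o(t)\ge T/480$ on some instance.

For regret, when $G$ is not complete, let $f$ be the fraction of the first $T$ slots in which $z$ accesses $h(o)$.

- Without erasure, the stable rate of $o$ is $1/2$, and it never earns more. It earns at most $1/8$ whenever $z$ accesses $h(o)$. Thus $R_o(t)\ge\frac14T\,\mathbb Ef$.
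- With an erasure, the stable rate of $z$ is $1/2-\Delta$, and it never earns more. It earns at most $1/8$ whenever it does not access $h(o)$. Thus $R_z(t)\ge\frac14T\,\mathbb E(1-f)$.

By (7), some cell has regret at least $T/1920$ on some instance.

Now $\log S\le3\log(2K)$, so (9) gives $T_{\rm s}\ge c\tau\Delta^{-2}\log(S\,V(1/\Delta))$. Therefore $U^*(t)$, and also $R^*(t)$ when $G$ is not complete, is at least

$$c\min\Big\{t,\ \frac{S\log(2m)+\tau\log(S\,V(1/\Delta))}{\Delta^2}\Big\}.\tag{10}$$

*The horizon term.* This part is a standard change of measure, as in [5], [6]. Let $\nu_0,\ldots,\nu_M$ be instances with i.i.d. rates. Suppose that $\nu_s$ differs from $\nu_0$ only in that one pair is $\mathrm{Bernoulli}(\frac12+2\Delta)$ instead of $\mathrm{Bernoulli}(\frac12)$. Let $H_s$ count the accesses to that pair up to time $t$. Suppose that

$$\sum_s\mathbb E_{\nu_0}H_s\le X\qquad\text{and}\qquad\mathbb E_{\nu_s}[t-H_s]\le X\quad\text{for all }s\ge1.$$

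Pick $s$ with $\mathbb E_{\nu_0}H_s\le X/M$, and put $y=22\Delta^2X/M$. Markov's inequality, the Bretagnolle–Huber inequality $Q(A)+Q'(A^c)\ge\frac12e^{-\mathrm{KL}(Q\|Q')}$ [15, Thm. 14.2], and the chain rule with (6) give

$$\frac{4X}t\ge\mathbb P_{\nu_0}(H_s\ge t/2)+\mathbb P_{\nu_s}(H_s<t/2)\ge\tfrac12e^{-y}.$$

Hence $e^{2y}\ge1+2ye^y\ge1+t\Delta^2/M$. If $M\le S$, then $t\Delta^2\ge S^2$ implies

$$X\ge\frac{M\log(t\Delta^2)}{88\Delta^2}.\tag{11}$$

We apply this twice. In both applications, homes are given by a proper coloring of $G$ with base channels, and unspecified rates are zero.

For displacement, give all homes the constant rate $\frac12+\Delta$. Give one cell $z$ the rate $\mathrm{Bernoulli}(\frac12)$ on each of the $M=K$ reserve channels, and let $\nu_s$ raise the $s$-th of them. All these instances have margin $\Delta$. The stable channel of $z$ is its home under $\nu_0$ and the raised channel under $\nu_s$. We may take $X$ to be the largest value of $U_z(t)$ on these instances, so (11) gives

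$$U^*(t)\ge cS\Delta^{-2}\log(t\Delta^2).\tag{12}$$

For regret, give all homes the constant rate $1/8$, and take neighbors $o,z$ and one reserve channel. On this channel, $o$ has the constant rate $\frac12+\Delta$ and $z$ has the Bernoulli rate, so $M=1$. Both instances have margin $\Delta$. The channel belongs to $o$ under $\nu_0$ and to $z$ under $\nu_1$. As above, $R_o(t)\ge\frac38\mathbb E_{\nu_0}H_1$ under $\nu_0$, and $R_z(t)\ge\frac38\mathbb E_{\nu_1}[t-H_1]$ under $\nu_1$. Thus (11) gives $R^*(t)\ge c\Delta^{-2}\log(t\Delta^2)$. Together with (10), this proves the regret bound.

Finally, $\log(t\Delta^2)\ge2\log S$. By (9),

$$S\log(S\,V(1/\Delta))\le CS\big(\log(2m)+\log(t\Delta^2)\big).$$

Combining (10) and (12) now gives $U^*(t)\ge c\min\{t,\Phi(t)\}$. ∎

### E. Proof of Theorem 3

Choose a maximal set of centers at pairwise distances greater than $2\rho$, and grow a breadth-first forest from them simultaneously. The forest spans $G$. Each tree has depth at most $2\rho$ and contains the ball of radius $\rho$ about its center, so it has $N\ge W$ cells.

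Re-root each tree at a centroid. Its depth is now at most $4\rho$, and each branch has at most $N/2$ cells. Some union of branches has between $N/4$ and $N/2$ cells: take one branch of size at least $N/4$ if there is one, and otherwise add branches until the total reaches $N/4$. Make these cells followers and the other non-root cells relays. There are at least $N/4$ relays, so at least $W/8$ relays have at most one child.

Let $G'$ consist of the edges of $G$, those in (5), and the edges $\{p(u),p(x)\}$ for all neighboring non-root cells $u,x$. Here $p(u)\ne p(x)$ because $G$ is triangle-free. The added edges guarantee the assumption of Lemma 3. The maximum degree of $G'$ is at most

$$D+D+D(D-1)+D^2\le3D^2.$$

We can therefore color $G'$ with $3D^2+1$ base channels, leaving $K\ge S/5$ reserve channels.

To select the inputs we use Haxell's theorem [16]: if the vertices of a graph of maximum degree at most $d$ are partitioned into classes of size at least $2d$, then some independent set meets every class. In each tree, form $m=\lfloor W/(48D^2)\rfloor$ disjoint classes, each consisting of $6D^2$ relays with at most one child. Apply the theorem to the subgraph of $G'$ induced by all these classes. It provides $m$ inputs per tree, jointly independent in $G'$. Since $W\ge S^4$ and $S>4D^2$, we have $m\ge1$ and

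$$2m\ge\frac W{12S}\ge W^{1/4}.$$

Choose $T$ and the dynamics as in Appendix D. Then $T\ge c\min\{t,(S+\tau)\Delta^{-2}\log W\}$.

Draw an instance as follows, independently for each tree. The inputs receive independent uniform reserve homes. With probability $1/2$ nothing is erased, and otherwise one uniformly chosen input is erased. By Lemma 3 every outcome has margin $\Delta$, and a follower's stable channel is its home exactly when its own tree has no erasure.

Fix a follower $z$ and condition on the choices in all other trees. Apply (7) to the fraction of the first $T$ slots in which $z$ does not access its home. The mean of $U_z(t)$ over the random instance is at least $T/480$. At least $L/4$ cells are followers, so some instance has $L^{-1}\sum_\ell U_\ell(t)\ge T/1920$. ∎
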